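# One parameter at a time: rapid infeasibility detection by unit Newton steps without strict complementarity

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The mixed logarithmic barrier-augmented Lagrangian method of Armand and Tran [2] has a feasibility parameter and a barrier parameter, and never reduces both at once. Near an infeasible stationary point it freezes the second one, and it converges superlinearly under strict complementarity. We ask what the choice of these two parameters can achieve when strict complementarity fails. We assume that the iterates converge to an infeasible stationary point satisfying the second order sufficient condition, and that the gradient of the objective there avoids finitely many proper subspaces. Reducing the two parameters in alternating phases then gives R-order at least $\sqrt2$, with unmodified Newton steps of unit length. On a problem with one variable, no rule with unit steps and a nonincreasing feasibility parameter does better. Componentwise step lengths, combined with rare increases of this parameter, restore R-order 2. With a generic perturbation, the alternating rule also applies to linear complementarity problems that have no strictly complementary solution.

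**KEYWORDS**

infeasibility detection, primal-dual methods, interior-point method, strict complementarity, order of convergence

## 1. Introduction

When a nonlinear optimization problem has no feasible point, a solver should quickly return a stationary point of the constraint violation. A common device is to multiply the objective by a weight that tends to zero. The objective is then regarded as a term to be removed as fast as possible. We show that it has a second use: it can resolve a degeneracy of the feasibility problem.

Fast local convergence to infeasible stationary points was proved for sequential quadratic programming by Byrd et al. [5] and Burke et al. [4], under assumptions that include strict complementarity. Dai et al. [8] obtained fast rates for an interior point method based on a different primal-dual system from the one studied here.

Without strict complementarity, the usual primal-dual Newton step is known to be slow. Monteiro and Wright [16] proved that a large class of methods based on it converge at best linearly on degenerate linear complementarity problems. El-Bakry et al. [9] showed that the gap decreases asymptotically by the factor $1/4$ when the step lengths tend to one. The known remedies change the step. They estimate the degenerate indices [13], use higher derivatives of the path [17, 18], modify the Newton matrix [10], or solve subproblems with inequality constraints [3]. See also [15] for semidefinite programs. Several of these methods reach order two or more.

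Armand and Tran [2] apply Newton's method to a system in which the objective has weight $\rho$ and the complementarity products have target $\rho\mu$. They stress that an update reduces only one of $\rho$ and $\mu$. In their local analysis $\mu$ is eventually constant and strict complementarity is assumed. This raises a question: *when strict complementarity fails, is the rule of one parameter at a time forced, and what order of convergence can the choice of the two parameters deliver?*

The model $z=x+\rho$, $xz=\rho\mu$ suggests the answer. For fixed $\mu$, both $x$ and $z$ behave like $\sqrt\rho$, and a Newton step cannot divide both by more than two. For $\mu\ll\rho$, however, $x\approx\mu$ and $z\approx\rho$. Each parameter then controls one factor of the product, and the linearization of a product is exact when only one factor moves.

Our results concern sequences converging to an infeasible stationary point at which the second order sufficient condition holds. In place of strict complementarity, we assume a condition on the gradient of the objective. It holds with probability one after a random linear term is added to the objective.

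- An alternating rule eventually takes only unit Newton steps. The complementarity gap converges Q-superlinearly and the iterates have R-order at least $\sqrt2$. If strict complementarity does hold, the rule freezes $\mu$ and has Q-order 2 (Theorem 4.6).
- The order $\sqrt2$ is optimal in the worst case among all rules with unit steps and nonincreasing $\rho$ (Theorem 5.2).
- At a degenerate point, iterates that follow the trajectory converge at best linearly if $\mu$ is frozen. Under a uniqueness condition, they cannot reduce both parameters by unbounded factors in the same step (Proposition 5.1).
- With the componentwise step lengths allowed in [2] and rare increases of $\rho$, the R-order is at least 2 (Theorem 5.3).

To our knowledge, superlinear convergence of unit primal-dual Newton steps without strict complementarity has not been obtained before by a choice of parameters alone. There is no conflict with [9, 16], because our steps aim at a system whose perturbation $\rho$ is much larger than the square root of the gap.

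Removing degeneracy by perturbation goes back to Charnes [7], and the term with weight $\rho$ plays the role of Lemke's artificial column [12]. Cartis and Yan [6] used perturbations to predict active sets, and surfaces of centers with two parameters appear in [14]. Our contribution is the alternating schedule, its rate and the matching bound.

Section 2 presents the algorithm. Sections 3 and 4 contain its global and local analysis, with an extension to complementarity problems. Section 5 discusses sharpness.

### Notation

We write $X=\operatorname{diag}(x)$, $e$ for the vector of ones and $\|\cdot\|$ for the Euclidean norm. Inequalities and $\min(x,z)$ are componentwise, and $[x]_i$ or $x_i$ is a component of $x$. The symbols $\mathrm O,\mathrm o,\Omega,\Theta$ have their usual meaning. A star denotes evaluation at the limit point.

The R-order of a sequence $w_k\to w^*$ is $\liminf(\log(1/\|w_k-w^*\|))^{1/k}$. Its Q-order is 2 if $\log\|w_{k+1}-w^*\|/\log\|w_k-w^*\|\to2$.

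## 2. Algorithm

Let $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ be twice continuously differentiable, with $g=\nabla f$ and $A=\nabla c$. We consider the problem

$$\text{minimize } f(x)\quad\text{subject to } c(x)=0,\ x\ge0. \tag{1}$$

An infeasible stationary point is a Karush-Kuhn-Tucker (KKT) point of

$$\text{minimize } \tfrac12\|c(x)\|^2\quad\text{subject to } x\ge0 \tag{2}$$

at which $c(x)\neq0$. Fix a penalty parameter $\sigma>0$. For $w=(x,y,z)\in\mathbb R^{n+m+n}$, define

$$G(w,\rho)=\begin{pmatrix}\rho g(x)+A(x)y-z\\ c(x)-\sigma y\end{pmatrix},\qquad F(w,\rho,\mu)=\begin{pmatrix}G(w,\rho)\\ XZe-\rho\mu e\end{pmatrix}. \tag{3}$$

This is the system of the detection phase of [2], with the multiplier estimate, which is $\mathrm o(\rho)$ there, set to zero. We study this phase only. As in [2], one can leave it for the method of [1] once a nearly feasible point is found.

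Given new parameters $\rho^+$ and $\mu^+$, the Newton iterate $w^+$ solves

$$F'_w(w,\rho^+,\mu^+)(w^+-w)=-F(w,\rho^+,\mu^+). \tag{4}$$

The last block of (4) has the two equivalent forms

$$z_ix_i^++x_iz_i^+=x_iz_i+\rho^+\mu^+,\qquad x_i^+z_i^+-\rho^+\mu^+=(x_i^+-x_i)(z_i^+-z_i). \tag{5}$$

A *feasibility iteration* reduces $\rho$, and a *barrier iteration* reduces $\mu$. A *phase* is a maximal run of iterations of one kind. Let $l_k$ be the number of feasibility iterations before iteration $k$, and set

$$\kappa_k=\frac1{l_k+8},\qquad t_k=1-4\kappa_k\in[\tfrac12,1),\qquad \varepsilon_k=\rho_k^{1+\kappa_k}.$$

A point $w$ is *$k$-acceptable* if

$$(x,z)>0,\qquad \|G(w,\rho_k)\|\le\varepsilon_k,\qquad \|XZe-\rho_k\mu_ke\|_\infty\le\tfrac12\rho_k\mu_k. \tag{6}$$

Choose $\rho_0,\mu_0\in(0,1)$ and a $0$-acceptable point $w_0$. Set $j=0$ and $\bar\mu=\mu_0$.

---

**Algorithm 1** ($k$th outer iteration)

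1. Let $a_k=\min_i([x_k]_i+[z_k]_i)$. If $\max\{a_k,\rho_k\}^2<\mu_k\le\bar\mu$, increase $j$ by one and set $\bar\mu=\rho_k^{2^j}$.
2. If $\mu_k>\bar\mu$ (barrier iteration), set
$$\chi_k=\frac{\|G(w_k,\rho_k)\|+\mu_k}{\rho_k},\qquad \rho_{k+1}=\rho_k,\qquad \mu_{k+1}=\mu_k\min\{\tfrac12,\chi_k^{t_k}\}.$$
Otherwise (feasibility iteration), set $\rho_{k+1}=\rho_k^{1+t_k}$ and $\mu_{k+1}=\mu_k$.
3. Compute $w_k^+$ from (4) with $(w,\rho^+,\mu^+)=(w_k,\rho_{k+1},\mu_{k+1})$.
4. If the matrix in (4) is nonsingular and $w_k^+$ is $(k+1)$-acceptable, set $w_{k+1}=w_k^+$. Otherwise, use inner iterations to find a $(k+1)$-acceptable point $w_{k+1}$.

---

Step 1 opens the $j$th barrier phase when some pair $(x_i,z_i)$ is small compared with $\sqrt{\mu_k}$. This phase lasts until $\mu_k\le\bar\mu$. No index set is estimated.

The inner iterations keep the parameters fixed and only have to make $\|F\|$ small. The line search method of [1] is designed for this purpose. As in [2], we assume that it terminates whenever it is called. Our proofs use nothing about its output except (6).

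The following properties of the parameters will be used throughout.

**Lemma 2.1.** *Suppose that Algorithm 1 generates an infinite sequence.*

*(i) Each barrier phase is finite, and the $j$th one is followed by at least $j$ feasibility iterations. Hence $l_k\to\infty$, and $\mathrm O(\sqrt k)$ barrier phases are opened before iteration $k$.*

*(ii) We have $\log_2\log(1/\rho_k)=l_k-\mathrm O(\log l_k)$. Moreover, $\rho_k^{\kappa_k^2}\to0$ and $\varepsilon_k=\mathrm o(\rho_k)$.*

*(iii) Along feasibility iterations, $\mu_k\le\max\{a_k,\rho_k\}^2$ and $\rho_k^2=\mathrm o(\varepsilon_{k+1})$.*

*(iv) If $k$ is the last iteration of the $j$th barrier phase and $j\ge2$, then $\mu_k\le2\rho_k^2$.*

**Proof.** A barrier iteration at least halves $\mu$, so the $j$th phase ends, with $\mu\le\rho^{2^j}$. After $i$ further feasibility iterations, the feasibility parameter is at least $\rho^{2^i}$. A new phase requires $\rho^{2^{i+1}}<\mu$, hence $i\ge j$. This proves (i).

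A feasibility iteration multiplies $\log(1/\rho)$ by $2(l_k+6)/(l_k+8)$. Therefore

$$\log(1/\rho_k)=\frac{42\cdot2^{l_k}}{(l_k+6)(l_k+7)}\log(1/\rho_0),$$

which gives (ii).

The first part of (iii) follows from Steps 1 and 2. For the second, the inequality $(2-4\kappa_k)(1+\kappa_{k+1})\le2-2\kappa_k$ gives $\rho_k^2/\varepsilon_{k+1}\le\rho_k^{2\kappa_k}\to0$.

Finally, $\chi_k^{t_k}\ge\mu_k^{t_k}\ge\mu_k$. In the situation of (iv) we thus have $\min\{\mu_k/2,\mu_k^2\}\le\mu_{k+1}\le\rho_k^4$, which implies the claim. ∎

## 3. Global convergence analysis

**Theorem 3.1.** *Suppose that Algorithm 1 generates an infinite sequence and that $x_k\to x^*$ along a subsequence. Along this subsequence,*

$$w_k\to w^*:=(x^*,\ c^*/\sigma,\ A^*c^*/\sigma),$$

*and $x^*$ is a KKT point of (2). Thus $x^*$ is either feasible or an infeasible stationary point.*

**Proof.** By Lemma 2.1 and (6), the sequences $\rho_k$, $G(w_k,\rho_k)$ and $X_kZ_ke$ tend to zero. The second block of $G$ gives the limit of $y_k$, and the first block then gives the limit of $z_k$. Passing to the limit in (6) yields $0\le x^*\perp A^*c^*\ge0$. ∎

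## 4. Asymptotic behavior

### 4.1. Assumptions and basic results

**Assumption 1.** *The second derivatives of $f$ and $c$ are Lipschitz continuous near $x^*$.*

**Assumption 2.** *The algorithm generates an infinite sequence converging to $w^*=(x^*,c^*/\sigma,A^*c^*/\sigma)$, where $x^*$ is an infeasible stationary point.*

Let $S^*$ be the Hessian of $\frac12\|c\|^2$ at $x^*$. Define

$$\mathcal B=\{i:x_i^*>0\},\qquad \mathcal N=\{i:z_i^*>0\},\qquad \mathcal D=\{i:x_i^*=z_i^*=0\}.$$

Strict complementarity means that $\mathcal D=\emptyset$. The critical cone of (2) is $\mathcal C=\{\xi:\xi_{\mathcal N}=0,\ \xi_{\mathcal D}\ge0\}$.

**Assumption 3.** *We have $\xi^\top S^*\xi>0$ for every nonzero $\xi\in\mathcal C$.*

**Assumption 4.** *Every KKT point of the quadratic program*

$$\text{minimize } g^{*\top}\xi+\tfrac1{2\sigma}\xi^\top S^*\xi\quad\text{subject to }\xi\in\mathcal C \tag{7}$$

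*satisfies strict complementarity for the constraints $\xi_{\mathcal D}\ge0$.*

If $\mathcal D=\emptyset$, Assumption 4 is void and we recover the assumptions of [2]. In general it is a condition on the objective, which can be changed during the detection phase without changing (2).

**Lemma 4.1.** *Assumption 4 holds whenever $g^*$ lies outside a finite union of proper subspaces determined by $S^*$. For almost every $p\in\mathbb R^n$, the objective $f(x)+p^\top x$ satisfies Assumption 4 at all infeasible stationary points satisfying Assumption 3.*

**Proof.** A KKT point of (7) satisfies $g^*=\zeta-S^*\xi/\sigma$, with $\xi_i\zeta_i=0$ for all $i$. If $\xi_i=\zeta_i=0$ for some $i$, then $g^*$ is a combination of at most $n-1$ columns of the matrix $(S^*\ \ I)$. This proves the first claim. The points satisfying Assumption 3 are strict local minimizers of (2). They form a countable set independent of $p$, and the second claim follows. ∎

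For $\tau\ge0$, consider the following system in $d=(\xi,\eta,\zeta)$:

$$G'_w(w^*,0)d+\tau G'_\rho(w^*,0)=0,\qquad \xi_{\mathcal N}=0,\quad \zeta_{\mathcal B}=0,\quad 0\le\xi_{\mathcal D}\perp\zeta_{\mathcal D}\ge0. \tag{T$_\tau$}$$

Its first equation reads $\eta=A^{*\top}\xi/\sigma$ and $\zeta=\tau g^*+S^*\xi/\sigma$. Thus $(\mathrm T_1)$ is the KKT system of (7). A solution of $(\mathrm T_0)$ has $\xi\in\mathcal C$ and $\xi^\top S^*\xi=\sigma\xi^\top\zeta=0$. Our assumptions therefore imply three properties.

- **(P0)** $G$ has a Lipschitz continuous derivative near $(w^*,0)$, $G(w^*,0)=0$, and $0\le x^*\perp z^*\ge0$.
- **(P1)** The only solution of $(\mathrm T_0)$ is zero.
- **(P2)** Every solution of $(\mathrm T_1)$ satisfies $\xi_{\mathcal D}+\zeta_{\mathcal D}>0$.

The rest of this section uses the form of $G$ only through these properties. Property (P1) corresponds to semistability in the sense of Bonnans [3], and the first part of the next lemma is the associated error bound.

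**Lemma 4.2.** *Assume (P0) and (P1). Let $w_k\to w^*$ and $\rho_k\to0$ be any sequences with $(x_k,z_k,\rho_k)\ge0$. Put $R_k=\|G(w_k,\rho_k)\|+\|\min(x_k,z_k)\|$.*

*(i) For large $k$, $\|w_k-w^*\|=\mathrm O(\rho_k+R_k)$.*

*(ii) If $\rho_k>0$ and $R_k=\mathrm o(\rho_k)$, then $(w_k-w^*)/\rho_k$ is bounded and its limit points solve $(\mathrm T_1)$.*

**Proof.** Suppose that, along a subsequence, $0<h_k\to0$, $R_k=\mathrm o(h_k)$, $\rho_k/h_k\to\tau$ and $(w_k-w^*)/h_k\to d$. Expanding $G(w_k,\rho_k)/h_k$ gives the first equation of $(\mathrm T_\tau)$. The limit $\min(x_k,z_k)/h_k\to0$ gives the other conditions.

If (i) fails, the choice $h_k=\|w_k-w^*\|$ produces a unit vector solving $(\mathrm T_0)$, contrary to (P1). Claim (ii) follows from (i) and the choice $h_k=\rho_k$. ∎

Let $d$ solve $(\mathrm T_1)$ with $\xi_{\mathcal D}+\zeta_{\mathcal D}>0$. In each pair $(x_i,z_i)$, exactly one coordinate vanishes at both $w^*$ and $d$. We call it the small coordinate $s_i(\cdot)$, and call the other one the big coordinate $b_i(\cdot)$. Thus $b_i(w^*)>0$ for $i\notin\mathcal D$, and $\beta_i:=b_i(d)>0$ for $i\in\mathcal D$. We say that such a $d$ is *regular* if the square linear map

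$$Mu=\big(G'_w(w^*,0)u,\ s(u)\big)$$

is nonsingular.

**Lemma 4.3.** *Under (P0)–(P2), every solution of $(\mathrm T_1)$ is regular.*

**Proof.** Suppose that $Mu=0$ with $u\ne0$. By (P1), $b_i(u)<0$ for some $i\in\mathcal D$. Take the largest $\alpha$ such that $b_i(d+\alpha u)\ge0$ for all $i\in\mathcal D$. Then $d+\alpha u$ solves $(\mathrm T_1)$ and contradicts (P2). ∎

We now estimate one Newton step. We abbreviate $s_i=s_i(w)$, $s_i^+=s_i(w^+)$, and similarly for $b_i$. Let $\bar s(w)=\max_{i\in\mathcal D}s_i(w)$, with $\bar s=0$ if $\mathcal D$ is empty. By (5),

$$s_i^+=\frac{\rho^+\mu^+}{b_i}+s_i\Big(1-\frac{b_i^+}{b_i}\Big). \tag{8}$$

**Lemma 4.4.** *Assume (P0) and let $d$ be regular. There is $\delta>0$, with $\delta\le\beta_i/2$ for $i\in\mathcal D$, such that the following estimates hold uniformly for $0<\rho\le\delta$ and*

$$w\in U(\rho):=\{w:\|w-w^*-\rho d\|\le\delta\rho\}.$$

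*(i) The $b_i$ are positive, with $b_i=\Theta(\rho)$ for $i\in\mathcal D$ and $b_i=\Theta(1)$ otherwise.*

*(ii) If $(x,z)>0$, $0<\rho^+\le2\rho$ and $0<\mu^+\le\rho$, then the matrix in (4) is nonsingular and*

$$\|w^+-w^*-\rho^+d\|=\mathrm O(\rho^2+\bar s(w)+\mu^+).$$

*(iii) Suppose in addition that $\rho^+=\rho$, $\mu^+\le\mu$ and $\|XZe-\rho\mu e\|_\infty\le\rho\mu/2$. With $\chi=(\|G(w,\rho)\|+\mu)/\rho$, we have*

$$\|G(w^+,\rho)\|=\mathrm O(\rho^2\chi^2),\qquad \|X^+Z^+e-\rho\mu^+e\|=\mathrm O(\rho\mu\chi).$$

**Proof.** Claim (i) is immediate for small $\delta$, with constants independent of $\delta$. Since $s_i\le\delta\rho$, it gives $s_i/b_i=\mathrm O(\delta)$ for every $i$. Divide the $i$th complementarity row of (4) by $b_i$. The resulting map is

$$\widetilde Mu=\Big(G'_w(w,\rho^+)u,\ \big(s_i(u)+\tfrac{s_i}{b_i}\,b_i(u)\big)_i\Big).$$

It equals $M+\mathrm O(\delta)$, so its inverse is uniformly bounded when $\delta$ is small.

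Put $\bar w=w^*+\rho^+d$. Then $\bar w-w=\mathrm O(\rho)$, and $G(\bar w,\rho^+)=\mathrm O(\rho^2)$ by $(\mathrm T_1)$. The first block of $\widetilde M(w^+-\bar w)$ is

$$-G(w,\rho^+)-G'_w(w,\rho^+)(\bar w-w)=-G(\bar w,\rho^+)+\mathrm O(\rho^2)=\mathrm O(\rho^2).$$

By (8) and $s(\bar w)=0$, its remaining components are

$$\frac{\rho^+\mu^+}{b_i}+\frac{s_i}{b_i}\big(b_i-b_i(\bar w)\big).$$

These are $\mathrm O(\mu^++s_i)$ for $i\in\mathcal D$ and $\mathrm O(\mu^++\rho^2)$ otherwise. This proves (ii), and shows that $w^+-w=\mathrm O(\rho)$.

In case (iii), $s_i=\mathrm O(\mu)$ and $\rho\mu^+/b_i\le2s_i$ for all $i$. The right-hand side of the scaled system (4) is therefore $\mathrm O(\rho\chi)$, and so is $w^+-w$. Taylor's formula gives the first estimate. Since $b_i^+/b_i=\mathrm O(1)$, identity (8) gives $s_i^+-s_i=\mathrm O(\mu)$. The second estimate now follows from the second form of (5). ∎

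### 4.2. Asymptotic result

The main step is to show that the iterates cannot leave the sets $U(\rho_k)$ once they have entered them with $\mu_k$ small. The next lemma does not assume convergence.

**Lemma 4.5.** *Assume (P0) and $\mathcal D\neq\emptyset$, and let $d$ be regular. Call an index $k$ good if $w_k\in U(\rho_k)$ and $\mu_k\le\varepsilon_k$. Suppose that infinitely many barrier iterations of Algorithm 1 have a good index. Then $w_{k+1}=w_k^+$ for all large $k$, and*

$$w_k=w^*+\rho_kd+\mathrm o(\rho_k),\qquad X_kZ_ke=\rho_k\mu_k(e+\mathrm o(1)),\qquad \frac{\rho_{k+1}\mu_{k+1}}{\rho_k\mu_k}\to0. \tag{9}$$

*Moreover, $l_k\ge k/2-\mathrm O(\sqrt k\log k)$.*

**Proof.** Start from a sufficiently late good barrier iteration. We show by induction that all subsequent Newton iterates are accepted and all subsequent indices are good. The constants below do not depend on the starting index. At a good index, (6) and Lemma 4.4(i) give $\bar s(w_k)=\mathrm O(\mu_k)$.

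*Barrier iterations.* Let $k$ be good. Then $\chi_k\le2\rho_k^{\kappa_k}$, so Lemma 2.1(ii) gives

$$\chi_k^{1-t_k}\le2\rho_k^{4\kappa_k^2}=\mathrm o(1),\qquad \mu_{k+1}=\mu_k\chi_k^{t_k}.$$

By Lemma 4.4,

$$w_k^+=w^*+\rho_kd+\mathrm O(\varepsilon_k),\qquad \|G(w_k^+,\rho_k)\|=\mathrm O(\rho_k^2\chi_k^2),$$

$$X_k^+Z_k^+e=\rho_k\mu_{k+1}\big(e+\mathrm O(\chi_k^{1-t_k})\big).$$

Thus $w_k^+\in U(\rho_k)$. Its big coordinates and its complementarity products are positive, so its small coordinates are positive too. Hence it is accepted and $k+1$ is good. Using $\mu_k/\rho_k\le\chi_k$, we also obtain

$$\frac{\|G(w_{k+1},\rho_k)\|+\mu_{k+1}}{\rho_k}\le\mathrm O(\rho_k)\chi_k^2+\chi_k^{1+t_k}\le2\chi_k^{1+t_k}, \tag{10}$$

$$\beta_is_i(w_{k+1})=\mu_{k+1}(1+\mathrm o(1))\quad\text{for }i\in\mathcal D. \tag{11}$$

*Feasibility iterations.* Let $k$ be good, and let $k_1\le k$ be the first iteration of its phase. By the induction hypothesis, (11) holds at $w_{k_1}$, and the Newton iterates have been accepted since then.

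Because $\mathcal D\ne\emptyset$ and $w_k\in U(\rho_k)$, we have $a_k=\mathrm O(\rho_k)$. Lemma 2.1(iii) gives $\mu_k=\mathrm O(\rho_k^2)$. Lemma 4.4(ii) and $(\mathrm T_1)$ then yield

$$\|w_k^+-w^*-\rho_{k+1}d\|+\|G(w_k^+,\rho_{k+1})\|+\mu_{k+1}=\mathrm O(\rho_k^2)=\mathrm o(\varepsilon_{k+1}).$$

In particular, $w_k^+\in U(\rho_{k+1})$. It remains to check the complementarity products.

For $i\notin\mathcal D$, we have $b_i^+/b_i=1+\mathrm O(\rho_k)$ and $s_i=\mathrm O(\rho_k\mu_k)$. By (8),

$$s_i^+b_i^+=\rho_{k+1}\mu_k+\mathrm O(\rho_k^2\mu_k)=\rho_{k+1}\mu_k(1+\mathrm o(1)).$$

For $i\in\mathcal D$, (8) and (6) give

$$\frac{s_i^+}{s_i}=1+\frac{\rho_{k+1}\mu_k}{s_ib_i}-\frac{b_i^+}{b_i}=1+\mathrm O\Big(\frac{\rho_{k+1}}{\rho_k}\Big)=1+\mathrm O(\rho_k^{1/2}).$$

The sum of the numbers $\rho_k^{1/2}$ over the phase is $\mathrm O(\rho_{k_1}^{1/2})$, and $\mu$ is constant during the phase. Multiplying these ratios and using (11), we get $\beta_is_i^+=\mu_k(1+\mathrm o(1))$ as $k_1\to\infty$, uniformly over the phase. Since $b_i^+=\rho_{k+1}(\beta_i+\mathrm o(1))$, the product is again $\rho_{k+1}\mu_k(1+\mathrm o(1))$. So $w_k^+$ is accepted and $k+1$ is good.

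This completes the induction. There are infinitely many phases, so the estimates above prove the first two relations in (9). The ratio in the third relation is at most $\chi_k^{1/2}$ or $\rho_k^{1/2}$, according to the kind of iteration, and hence tends to zero.

*Counting the iterations.* Consider a late barrier phase, with number $j$, opened before iteration $k$. The values $\rho,\kappa,t$ are constant during this phase. Since $4^{1+t}\ge8$, inequality (10) shows that each iteration replaces $4\chi$ by at most $(4\chi)^{1+t}$. Initially, $4\chi\le8\rho^\kappa\le\rho^{\kappa/2}$.

As $\mu\le\chi$, the phase has at most $i$ iterations whenever $(1+t)^i\ge2^{j+1}/\kappa$. We have $j\le1/\kappa\le k+8$ and $1/\log_2(1+t)=1+\mathrm O(\kappa)$. The length of the phase is therefore at most $j+\mathrm O(\log k)$.

If $J$ barrier phases have been opened before iteration $k$, this bound and Lemma 2.1(i) give

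$$k-l_k\le\tfrac12J(J+1)+\mathrm O(J\log k),\qquad l_k\ge\tfrac12J(J-1).$$

Since $J=\mathrm O(\sqrt k)$, we conclude that $k-l_k\le l_k+\mathrm O(\sqrt k\log k)$. ∎

**Theorem 4.6.** *Under Assumptions 1–4, Algorithm 1 has the following properties.*

*(i) For all large $k$, the unit Newton step is accepted and no inner iteration is needed.*

*(ii) We have $\|w_k-w^*\|=\Theta(\rho_k)$ and $X_kZ_ke=\rho_k\mu_k(e+\mathrm o(1))$. The gap $x_k^\top z_k$ converges to zero Q-superlinearly.*

*(iii) If strict complementarity holds, then $\mu_k$ is eventually constant and $\{w_k\}$ has Q-order 2.*

*(iv) If strict complementarity fails, then*

$$\log_2\log\frac1{\|w_k-w^*\|}\ge\frac k2-\mathrm O(\sqrt k\log k).$$

*In particular, the R-order is at least $\sqrt2$.*

**Proof.** Suppose first that $\mathcal D\neq\emptyset$, so that $a_k\to0$. By Lemma 2.1(iii), $\mu_k$ cannot be eventually constant. There are thus infinitely many barrier phases.

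At their last iterations, Lemma 2.1(iv) and (6) give $\mu_k\le2\rho_k^2\le\varepsilon_k$ for large $k$, and

$$\|\min(x_k,z_k)\|\le(x_k^\top z_k)^{1/2}=\mathrm O(\rho_k^{3/2}).$$

By Lemmas 4.2(ii) and 4.3, a subsequence of the corresponding vectors $(w_k-w^*)/\rho_k$ converges to a regular solution $d$ of $(\mathrm T_1)$. Hence Lemma 4.5 applies. Since $d\ne0$, claims (i), (ii) and (iv) follow from that lemma and Lemma 2.1(ii).

Suppose now that $\mathcal D=\emptyset$, so that $a_k$ has a positive limit. Infinitely many barrier phases would force $\mu_k\to0$, whereas opening one requires $\mu_k>a_k^2$. So $\mu_k$ is eventually a constant $\mu$.

By (P1), $F'_w(w^*,0,\mu)$ is nonsingular. Together with (6), this gives

$$\|w_k-w^*\|=\Theta(\|F(w_k,0,\mu)\|)=\Theta(\rho_k)$$

and $w_k^+-w_k=\mathrm O(\rho_k)$. Consequently,

$$F(w_k^+,\rho_{k+1},\mu)=\mathrm O(\rho_k^2)=\mathrm o(\varepsilon_{k+1}).$$

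In each pair, one coordinate of $w_k^+$ has a positive limit and the product is positive. Hence $w_k^+$ is accepted. Claims (i)–(iii) follow, because $t_k\to1$. ∎

### 4.3. Complementarity problems

A perturbation vector can take the place of the objective. Let $E:\mathbb R^{2n+m}\to\mathbb R^{n+m}$ have a locally Lipschitz derivative, and consider

$$E(w)=0,\qquad 0\le x\perp z\ge0. \tag{12}$$

We apply Algorithm 1 with $G(w,\rho)=E(w)+\rho r$.

**Corollary 4.7.** *For almost every $r\in\mathbb R^{n+m}$, the conclusions of Theorem 4.6 hold in each of the following cases.*

*(i) The algorithm generates an infinite sequence converging to a solution of (12) that satisfies (P1).*

*(ii) The map $E$ is affine, (12) has no strictly complementary solution, and the algorithm generates an infinite sequence. In this case, convergence to a solution is part of the conclusion.*

**Proof.** By Lemma 4.2(i) with $\rho_k=0$, solutions satisfying (P1) are isolated, hence countable. If (P2) fails at such a solution, then $r$ is a combination of at most $n+m-1$ columns of $E'(w^*)$. Thus (P2) holds at all of them for almost every $r$, and the proof of Theorem 4.6 gives (i).

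For (ii), take $r$ outside every proper subspace spanned by columns of the constant matrix $E'$. Any infinite set of iterations has a subsequence on which the smaller coordinate of each pair is always the same. On such a subsequence, denote the smaller coordinates by $s$ and the others by $b$.

Suppose that there are only finitely many barrier phases. Then eventually $\mu_k=\mu$ and $a_k\ge\sqrt\mu$. Along a subsequence, $(E(w_k),s(w_k))\to0$ and $b(w_k)\ge\frac12\sqrt\mu\,e$. An affine image of a polyhedron is closed, so some $w$ satisfies $E(w)=0$, $s(w)=0$ and $b(w)>0$. This is a strictly complementary solution, which is excluded.

We may therefore work along a subsequence of last iterations of barrier phases. With $Mu=(E'u,s(u))$, Lemma 2.1(iv) and (6) give

$$Mw_k=-(E(0),0)-\rho_k(r,0)+\mathrm o(\rho_k).$$

Projecting onto the orthogonal complement of the range of $M$ shows that both $(E(0),0)$ and $(r,0)$ belong to this range. By the choice of $r$, the $n+m$ columns of $E'$ not selected by $s$ form a basis. Thus $M$ is nonsingular, and along the subsequence

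$$w_k=w^*+\rho_kd+\mathrm o(\rho_k),\qquad w^*=-M^{-1}(E(0),0),\quad d=-M^{-1}(r,0).$$

The point $w^*$ solves (12), so $\mathcal D\neq\emptyset$. The choice of $r$ gives $b_i(d)\neq0$ for all $i$, and positivity of the iterates gives $b_i(d)>0$ for $i\in\mathcal D$. Hence $d$ is a regular solution of $(\mathrm T_1)$, and Lemma 4.5 applies. ∎

Case (i) includes the KKT system of a feasible problem (1), under linear independence of the active gradients and the second order sufficient condition. Indeed, in $(\mathrm T_0)$ the latter condition forces $\xi=0$, and the former then forces $(\eta,\zeta)=0$.

Case (ii) includes degenerate monotone linear complementarity problems, the setting of [16]. There $E=Qx+q-z$ with $Q$ positive semidefinite. If the problem is feasible and $r>0$, every perturbed problem is strictly feasible. A strictly feasible monotone problem has a central point for every positive target [11], so the acceptable points required in Step 4 exist.

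## 5. Sharpness of the results

By (5), we have $x_i^+/x_i+z_i^+/z_i\ge1$ whenever $\rho^+\mu^+\ge0$. Consequently,

$$\max\left\{\frac{[x_{k+1}]_i}{[x_k]_i},\ \frac{[z_{k+1}]_i}{[z_k]_i}\right\}\ge\frac12 \tag{13}$$

for every such Newton step from a point with $(x_k,z_k)>0$. This remains true if each component is damped by its own factor in $[0,1]$.

In particular, some condition on the objective is needed. Take $f=0$, $c(x)=(x,1)$ and $\sigma=1$. Unit steps give $x_k=z_k$ for $k\ge1$. Then $x_{k+1}\ge x_k/2$, whatever the parameters.

### 5.1. One parameter at a time

**Proposition 5.1.** *Assume (P0), (P1) and $\mathcal D\ne\emptyset$. Let $w_k\to w^*$, $\rho_k\to0$ and $\mu_k$ be any sequences with $(x_k,z_k,\rho_k,\mu_k)>0$ that satisfy (13). Suppose that they follow the trajectory, in the sense that*

$$\|G(w_k,\rho_k)\|=\mathrm o(\rho_k),\qquad [x_k]_i[z_k]_i=\Theta(\rho_k\mu_k)\quad\text{for all }i.$$

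*(i) If $\mu_k=\Omega(\rho_k)$, for instance if $\mu_k$ is constant, then $\|w_{k+1}-w^*\|=\Omega(\|w_k-w^*\|)$.*

*(ii) If (P2) holds and $(\mathrm T_1)$ has a unique solution, then $\max\{\rho_{k+1}/\rho_k,\ \mu_{k+1}/\mu_k\}$ is bounded away from zero. Moreover, $\{w_k\}$ does not converge Q-superlinearly.*

**Proof.** Fix $i\in\mathcal D$ and put $h_k=\rho_k+\sqrt{\rho_k\mu_k}$. Lemma 4.2(i) gives $\|w_k-w^*\|=\mathrm O(h_k)$.

Along any subsequence with $\mu_k=\Omega(\rho_k)$, the numbers $[x_k]_i$ and $[z_k]_i$ are $\mathrm O(h_k)$, and their product is $\Theta(h_k^2)$. Both are therefore $\Theta(h_k)$. With (13), this proves (i).

In case (ii), along any subsequence with $\mu_k=\mathrm o(\rho_k)$, Lemma 4.2(ii) gives $b_i(w_k)/\rho_k\to\beta_i>0$. Every subsequence has a further subsequence of one of these two types. Hence, for the whole sequence,

$$b_i(w_k)=\Theta(h_k),\qquad s_i(w_k)=\Theta\big(\min\{\mu_k,\sqrt{\rho_k\mu_k}\}\big).$$

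Both expressions are nondecreasing and homogeneous of degree one in $(\rho_k,\mu_k)$. If both parameter ratios tended to zero along a subsequence, both ratios in (13) would do so as well, which is impossible.

Finally, $\|w_k-w^*\|=\Theta(b_i(w_k))$. Under Q-superlinear convergence, (13) would give $s_i(w_{k+1})\ge s_i(w_k)/2$ for all large $k$. This contradicts $s_i(w_k)\le\|w_k-w^*\|=\mathrm o(2^{-k})$. ∎

The uniqueness in (ii) holds, for example, when $S^*$ is positive definite on $\{\xi:\xi_{\mathcal N}=0\}$.

### 5.2. Optimality of the order $\sqrt2$

Take $\sigma=1$ and

$$f(x)=-x,\qquad c(x)=(x,\ 1+x^3/3). \tag{14}$$

The point $x^*=0$ is an infeasible stationary point, with $y^*=(0,1)$, $z^*=0$ and $S^*=1$. The only KKT point of (7) is $\xi=1$. Thus Assumptions 1, 3 and 4 hold.

**Theorem 5.2.** *For problem (14), let $w_k\to w^*$ be any sequence of unit Newton steps (4) with $(x_k,z_k)>0$, $0\le\rho_{k+1}\le\rho_k$ and arbitrary $\mu_{k+1}\ge0$. Then*

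$$\log_2\log\frac1{\|w_k-w^*\|}\le\frac k2+\mathrm O(\log k).$$

*In particular, the R-order is at most $\sqrt2$.*

**Proof.** After one step, $[y_k]_1=x_k$. Put

$$v_k=[y_k]_2,\qquad \Delta_k=x_{k+1}-x_k,\qquad \gamma_k=1+x_k^3/3-v_k.$$

The Newton equations become

$$\begin{aligned} v_{k+1}&=v_k+\gamma_k+x_k^2\Delta_k,\\ z_{k+1}&=x_{k+1}+x_k^2v_{k+1}+2x_kv_k\Delta_k-\rho_{k+1},\\ x_kz_{k+1}+z_k\Delta_k&=\rho_{k+1}\mu_{k+1}\ge0. \end{aligned} \tag{15}$$

The first equation gives $\gamma_{k+1}=\Delta_k^2(2x_k+x_{k+1})/3$. After discarding finitely many terms, we may assume that

$$x_k,\ z_k,\ |v_k-1|,\ |\Delta_{k-1}|\le\tfrac1{10},\qquad 0\le\gamma_k\le\tfrac1{10}\Delta_{k-1}^2.$$

Define $u_k=x_k+x_k^2v_k-\rho_k$ and $m_k=1+x_k^4+2x_kv_k\in[1,\frac54]$. From (15),

$$z_{k+1}-m_k\Delta_k=u_k+x_k^2\gamma_k+\rho_k-\rho_{k+1}\ge u_k, \tag{16}$$

$$u_{k+1}=z_{k+1}+(v_{k+1}+2x_k^3)\Delta_k^2+2x_k\gamma_k\Delta_k.$$

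Hence $V_k:=u_k-z_k/2-\gamma_k$ satisfies

$$V_{k+1}\ge\tfrac12z_{k+1}+\tfrac12\Delta_k^2+2x_k\gamma_k\Delta_k. \tag{17}$$

We claim that $V_k\ge0$ for all large $k$. If $V_k$ were always negative, (17) would give

$$|\Delta_k|\le4x_k\gamma_k\le x_k|\Delta_{k-1}|.$$

Then $|\Delta_k|$ would decrease geometrically, and $\sum|\Delta_k|/x_k$ would converge, with all terms at most $1/10$. Since $x_{k+1}=x_k(1+\Delta_k/x_k)$, this contradicts $x_k\to0$. So $V_k\ge0$ for some $k$.

For such a $k$, (17) gives $V_{k+1}\ge0$ at once if $\Delta_k\ge0$. If $\Delta_k<0$, then (16) gives $\gamma_k\le u_k\le z_{k+1}+m_k|\Delta_k|$. Therefore

$$2x_k\gamma_k|\Delta_k|\le\tfrac1{50}z_{k+1}+\tfrac14\Delta_k^2,$$

and again $V_{k+1}\ge0$. The claim follows by induction.

Add $m_k$ times the last relation of (15) to $z_k$ times (16). For large $k$ we obtain

$$(m_kx_k+z_k)z_{k+1}\ge z_ku_k\ge z_k^2/2,$$

and hence $z_{k+1}\ge z_k^2/2$. The equality in (16) also gives

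$$m_kx_{k+1}=z_{k+1}+\rho_{k+1}+x_k^2\big(2v_k-1+\tfrac23x_k^3\big)\ge\tfrac45x_k^2,$$

and hence $x_{k+1}\ge x_k^2/2$.

Thus each step at most doubles $P_k=\log_2(2/x_k)$ and $Q_k=\log_2(2/z_k)$. By (13), at each step one of these two numbers increases by at most one. Over $k$ steps, one of them is subject to this stronger bound at least $k/2$ times. It follows that

$$\log_2\frac1{\|w_k-w^*\|}\le\min\{P_k,Q_k\}=\mathrm O(k\,2^{k/2}).\qquad∎$$

No proximity to the trajectory is assumed in this theorem, and the parameters may be chosen with full knowledge of the solution.

### 5.3. Componentwise step lengths

Identity (8) shows how to escape this bound. If $\rho$ is doubled, the big coordinates with indices in $\mathcal D$ nearly double, and the small ones are pushed towards negative values. A componentwise step length can stop them as close to zero as desired. One such step replaces a whole barrier phase.

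Keep the definitions of $l_k,\kappa_k,t_k,\varepsilon_k$. Start with $j=0$, $0<\rho_0<1/8$, $0<\mu_0\le\rho_0^2$ and a $0$-acceptable point.

---

**Algorithm 2** ($k$th outer iteration)

1. If $\mu_k\le\rho_k^2$ (feasibility iteration), set $\rho_{k+1}=\rho_k^{1+t_k}$ and $\mu_{k+1}=\mu_k$. Otherwise (reversal), increase $j$ by one and set $\rho_{k+1}=2\rho_k$ and $\mu_{k+1}=\rho_k^{2^j}$.
2. Compute $w_k^+$ from (4). Obtain $\widehat w_k$ by replacing each nonpositive component of $(x_k^+,z_k^+)$ by the smaller of $\mu_{k+1}$ and half its value in $w_k$.
3. If the matrix in (4) is nonsingular and $\|G(\widehat w_k,\rho_{k+1})\|+\|\min(\widehat x_k,\widehat z_k)\|\le\varepsilon_{k+1}$, set $w_{k+1}=\widehat w_k$. Otherwise, use inner iterations to find a $(k+1)$-acceptable point $w_{k+1}$.

---

In Step 2, every component has a step length in $[\alpha_k,1]$, where $\alpha_k$ is the fraction to the boundary step with parameter $1/2$. Step 6 of [2, Algorithm 1] allows such step lengths.

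**Theorem 5.3.** *Under Assumptions 1–4, Algorithm 2 calls the inner iterations only finitely often, and*

$$\log_2\log\frac1{\|w_k-w^*\|}\ge k-\mathrm O(\sqrt k).$$

*In particular, the R-order is at least 2.*

**Proof.** As in Lemma 2.1(i), the $j$th reversal is followed by at least $j$ feasibility iterations. Hence $l_k=k-\mathrm O(\sqrt k)$.

Put $L=\log_2(1/\rho)-3$, which is initially positive. A feasibility iteration, together with the reversal immediately before it if there is one, replaces $L$ by at least

$$(1+t_k)(L+2)-3\ge(1+t_k)L.$$

The product computed in Lemma 2.1 then gives

$$\log_2\log(1/\rho_k)\ge l_k-\mathrm O(\log l_k).$$

As in that lemma, $\varepsilon_k=\mathrm o(\rho_k)$, and $\rho_k^2=\mathrm o(\varepsilon_{k+1})$ along feasibility iterations. At a reversal, $\rho_k^2<\mu_k\le\rho_{k-1}^2=\mathrm o(\varepsilon_k)$ and $\varepsilon_k\le\varepsilon_{k+1}$. Thus, along all iterations,

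$$\mu_{k+1}\le\mu_k,\qquad \rho_k^2+\mu_k=\mathrm o(\varepsilon_{k+1}). \tag{18}$$

Both outcomes of Step 3 therefore give $R_k=\mathrm o(\rho_k)$ in Lemma 4.2. Hence $\|w_k-w^*\|=\mathrm O(\rho_k)$, which proves the rate.

Suppose that the inner iterations are called infinitely often. By Lemmas 4.2 and 4.3, there is a regular $d$ such that infinitely many of their outputs satisfy $w_k\in U(\rho_k)$. Choose $C\ge1$ such that $2\rho/b_i\le C$ on $U(\rho)$ for $i\in\mathcal D$. By (6), these outputs satisfy $\bar s(w_k)\le C\mu_k$. Starting from a sufficiently late one, we prove by induction that

$$w_k\in U(\rho_k),\qquad \bar s(w_k)\le2C\mu_k. \tag{19}$$

If (19) holds, Lemma 4.4(ii) gives

$$w_k^+=w^*+\rho_{k+1}d+\mathrm O(\rho_k^2+\mu_k).$$

By (18), the big coordinates of $w_k^+$ are positive. Step 2 changes only small coordinates, each by $\mathrm O(\rho_k^2+\mu_k)$, so $\widehat w_k$ satisfies the same estimate. By $(\mathrm T_1)$ and (18), it passes the test of Step 3 and lies in $U(\rho_{k+1})$.

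Let $i\in\mathcal D$. At a reversal,

$$b_i^+=(2\beta_i+\mathrm o(1))\rho_k\ge b_i,$$

so (8) gives $s_i^+\le C\mu_{k+1}$. At a feasibility iteration, (8) gives $s_i^+\le s_i+C\mu_k\rho_k^{1/2}$. In either case, a replaced coordinate is at most $\mu_{k+1}$.

A reversal thus restores the bound $\bar s\le C\mu$. Over a late run of feasibility iterations, the sum of the numbers $\rho_k^{1/2}$ is at most one, so the bound grows to at most $2C\mu$. This proves (19) for all later $k$. No further inner iteration is called, which is a contradiction. ∎

## 6. Conclusion

Under the second order sufficient condition and for a generic objective, the two parameters of [2] suffice to obtain superlinear convergence to an infeasible stationary point without strict complementarity. Each parameter controls one member of every degenerate pair, which explains why they should be reduced in turn. With unit steps and nonincreasing $\rho$, the optimal worst-case number of outer iterations needed for accuracy $\epsilon$ is $(2+\mathrm o(1))\log_2\log(1/\epsilon)$. Componentwise step lengths with rare reversals remove the factor two.

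These results are asymptotic and assume exact arithmetic, and we report no numerical experiments. In floating point arithmetic, the targets $\rho^{2^j}$ would have to be bounded below in terms of the final tolerance. For nonlinear problems the analysis also requires an isolated limit. Whether the alternating rule keeps its order near a nonisolated set of infeasible stationary points remains open.
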